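# Haar-Quality Sketching in O(m log log m) Operations, and a Matching Lower Bound for Stable Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the arithmetic cost of an oblivious subspace embedding from $\mathbb R^m$ into $\mathbb R^d$ for subspaces of dimension $n$. When the three dimensions are proportional, fast transforms and sparse sketches both cost order $m\log m$ operations per vector. We show that $O(m\log\log m)$ plane rotations suffice. The sketch is built from random permutations, random signs, Hadamard transforms of polylogarithmic size, and subsampling. With probability $1-\delta$, its restricted singular values lie within $\varepsilon$ of the limiting interval for a Haar sketch. The cost is $O(m\log L)$, where $L=\varepsilon^{-1}\log(m/\delta)$, provided $n\le d\le m/2$ and $d$ exceeds a fixed power of $L$.

Conversely, suppose that $n$ and $m-d$ are both proportional to $m$. Then any oblivious embedding with bounded condition number needs $\Omega(m\log\log m)$ operations, if it is applied by a linear algorithm that amplifies no single rounding error by more than a constant.

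## 1 Introduction

Many randomized algorithms for a tall $m\times n$ matrix $M$ begin by forming a sketch $SM$, where $S$ is a random $d\times m$ matrix drawn independently of $M$. If $U$ is an orthonormal basis for the range of $M$, then the quality of the sketch is governed by the singular values of $SU$.

The CQRRPT algorithm of Melnichenko et al. [MBM+23] makes this dependence exact. In exact arithmetic, the matrix it passes to CholeskyQR has condition number $\kappa(SU)$, and its pivots inherit rank-revealing bounds up to the same factor. Its default sketch has only $d=\lceil1.25n\rceil$ rows, and its main benchmarks have aspect ratios $m/n$ between 8 and 256. Its flop count leaves the cost of sketching as an unspecified term. This suggests the following question.

> How many operations does it take to compress every $n$-dimensional subspace to little more than $n$ coordinates, as accurately as a uniformly random projection would?

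For bounded aspect ratios and numerically stable linear algorithms, the answer is $\Theta(m\log\log m)$ per vector.

### 1.1 Where does the logarithm come from?

Fast transforms [AC09, Tro11] and Kac's walk [JPS+22] mix all coordinates with one another, at cost $m\log m$ when $d$ is proportional to $m$. The usual subsampled randomized Hadamard transform also needs order $n\log n$ rows in the worst case [Tro11].

Sparse sketches pay the logarithm through their number of nonzeros per column. Polylogarithmic sparsity suffices with $O(n)$ rows [CDDR24]. A recent preprint [Hei26] obtains the logarithmic sparsity conjectured in [NN13]; for lower bounds see [NN14]. Even a constant lower bound on $\sigma_{\min}(SU)$ fails at constant sparsity [HRT26]. For the standard sparse ensembles, that one-sided property needs about $\sqrt{\log n}$ nonzeros per column [BBG+26].

When $m\ge n^{1+c}$ for a fixed $c>0$, the cost can already be reduced to $O(m)$ by first applying a sparse map with many rows [Coh16]. Our improvement concerns less extreme aspect ratios, in particular bounded and polylogarithmic ones.

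### 1.2 Subsampling an incoherent basis

The limiting spectrum of a product of two Haar projections is known [Wac80, Col05]. The same bulk law holds for randomized Fourier and Hadamard matrices [Far11, AF14]. It was conjectured for random subsets of equiangular tight frames in [HZG17]; see [MMP21, Kun23] for limit theorems. A bulk law does not bound a condition number, because it allows a few outliers.

The closest precedent for our upper bound is the random paving theorem of Bourgain and Tzafriri [BT91], as refined by Tropp [Tro08]. It shows that a random principal submatrix of small constant density has small norm, provided the entries of the original contraction are polylogarithmically small. It does not locate the spectral edges. We locate both edges under a hypothesis of the same kind.

### 1.3 Contributions and outline

Section 2 presents the sketch. Theorem 1 gives the Haar interval for any sufficiently flat orthogonal transform, and Theorem 4 gives the operation count. Corollary 5 applies the result to CQRRPT.

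Section 3 proves the sampling theorem on which these results rest. Section 4 proves the lower bound, Theorem 9. Concluding remarks and limitations appear in Section 5.

### 1.4 Definitions and notation

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius, nuclear and largest-entry norms. The entrywise product is $\circ$. The symbol ${}^T$ denotes transposition without conjugation. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences.

The matrix $U\in\mathbb R^{m\times n}$ always has orthonormal columns, and $m\ge2$. We take $\varepsilon,\delta\in(0,1/2]$ and define

$$\sigma_\pm(\alpha,\beta)=\sqrt{\beta(1-\alpha)}\pm\sqrt{\alpha(1-\beta)} .$$

For $\alpha\le\beta\le1-\alpha$, these are the edges of the limiting singular value distribution of a $\beta m\times\alpha m$ block of a Haar orthogonal matrix. Changing one argument by $t$ changes $\sigma_\pm$ by at most $2\sqrt t$.

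## 2 Meeting the sketch

The basic step is the permuted subsampled transform described in [MT20]. What changes is the transform $H$, which will be block diagonal with very small blocks.

> **Algorithm 1** (one stage). *Input:* $x\in\mathbb R^m$, an orthogonal matrix $H$, and a size $d$.
> 1. Apply a uniformly random permutation matrix $\Sigma$.
> 2. Apply a diagonal matrix $E$ of independent random signs.
> 3. Apply $H$.
> 4. Apply the restriction $R$ to a uniformly random set of $d$ coordinates.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $1\le n\le d\le m/2$ and $L=\varepsilon^{-1}\log(m/\delta)$, and suppose $\|H\|_{\max}\le L^{-C}$. For every $U$, with probability at least $1-\delta$, all singular values of $RHE\Sigma U$ lie in*

$$\left[\sigma_-(n/m,d/m)-\varepsilon,\ \sigma_+(n/m,d/m)+\varepsilon\right].$$

No sketch with orthonormal rows has an asymptotically smaller interval, as one sees by taking $U$ to be Haar distributed.

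### 2.1 Flattening, then sampling

The first three steps make the projector onto the subspace entrywise close to a multiple of the identity.

**Lemma 2.** *Let $V=HE\Sigma U$. With probability at least $1-\delta$,*

$$\|VV^T-(n/m)I\|_{\max}\le C\|H\|_{\max}\log(m/\delta).$$

*Proof.* Put $\chi=\|H\|_{\max}$, and let $h_i$ be row $i$ of $H$. Given $\Sigma$, the entry $(VV^T)_{ij}$ is a quadratic form in the signs, with matrix

$$Q=\operatorname{diag}(h_i)\,\Sigma UU^T\Sigma^T\operatorname{diag}(h_j),\qquad \|Q\|_F\le\chi .$$

By the Hanson–Wright inequality [RV13], for $t\ge1$ it differs from $\operatorname{tr}Q$ by more than $t\chi$ with probability at most $2e^{-ct}$.

Next, $\operatorname{tr}Q=\sum_k w_k\ell_{\pi(k)}$. Here $w_k=H_{ik}H_{jk}$, the numbers $\ell_k\in[0,1]$ are the diagonal entries of $UU^T$, and $\pi$ is a uniform permutation. The mean of this sum is $(n/m)\mathbf 1_{i=j}$, and $\|w\|\le\chi$.

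Reveal the values $\pi(k)$ in order of decreasing $|w_k|$. Exchanging position $k$ with a later position changes the sum by at most $2|w_k|$, so the Doob martingale has increments bounded by $2|w_k|$. Azuma's inequality bounds the probability of a deviation $t\chi$ by $2e^{-t^2/8}$. A union bound over $i,j$ finishes the proof. ∎

The next theorem says that this entrywise condition is enough for sampling.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<\theta\le\alpha\le\beta\le1-\alpha$. Let $V\in\mathbb R^{m\times n}$ have orthonormal columns, with*

$$\|VV^T-\alpha I\|_{\max}\le\big(\theta^{-1}\log(m/\delta)\big)^{-C}.$$

*Let $P=\operatorname{diag}(\xi_1,\dots,\xi_m)$ have independent Bernoulli$(\beta)$ entries. With probability at least $1-\delta$, all singular values of $PV$ lie in $[\sigma_-(\alpha,\beta)-2\theta,\ \sigma_+(\alpha,\beta)+2\theta]$.*

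The proof is in Section 3.

*Proof of Theorem 1.* Put $\alpha=n/m$, $\beta=d/m$ and $\theta=c\varepsilon^2$ with $c$ small. The hypothesis on $H$ forces $m\ge L^{2C}$.

Enlarge the subspace to dimension $\alpha'm=\max(n,\lceil\theta m\rceil)$. This can only widen the range of the singular values, and $\theta\le\alpha'\le\min(\alpha+2\theta,1/2)$. By Lemma 2, the hypothesis of Theorem 3 holds for $\alpha'$ and $\delta/4$, except with probability $\delta/4$.

Give the coordinates independent uniform labels in $[0,1]$, and let $R$ keep those with the $d$ smallest labels. Let $P_\pm$ select the labels below $\beta_\pm=\beta\pm2\theta$. Hoeffding's inequality gives $P_-\preceq R^TR\preceq P_+$, except with probability $\delta/4$.

For the upper edge, note that $\beta_+\ge\alpha'$. If $\beta_+\le1-\alpha'$, apply Theorem 3 to $P_+$. Otherwise $\alpha+\beta>1-4\theta$, so $\sigma_+(\alpha,\beta)\ge1-4\sqrt\theta$ and the bound is trivial.

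For the lower edge, note that $\beta_-\le1-\alpha'$. If $\beta_-\ge\alpha'$, apply Theorem 3 to $P_-$. Otherwise $\beta<\alpha+4\theta$, so $\sigma_-(\alpha,\beta)\le4\sqrt\theta$ and the bound is again trivial.

The changes of parameters move the edges by $O(\sqrt\theta)$, so the total error is at most $\varepsilon$. ∎

### 2.2 Arithmetic complexity

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $1\le n\le d\le m/2$ and $L=\varepsilon^{-1}\log(m/\delta)$, and suppose $d\ge L^C$. There is a random $d\times m$ matrix $S$ such that:*

1. *$\sqrt{d/m}\,S$ consists of $d$ rows of a product of $O(m\log L)$ plane rotations and sign changes.*
2. *For every $U$, with probability at least $1-\delta$, each singular value $\sigma$ of $SU$ satisfies*

$$\Big|\sigma-\sqrt{1-n/m}\Big|\le\sqrt{n/d-n/m}+\varepsilon. \tag{1}$$

In particular, when $d\ge L^C$, singular values $1\pm O(\varepsilon)$ need only $d\ge n/\varepsilon^2$ rows.

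*Proof.* Let $C_0$ be a large constant. Set $m_0=m$, and set $m_{j+1}=\lfloor m_j/2\rfloor$ as long as $m_j>C_0d/\varepsilon^2$. Call the last term $m_J$; it is at least $2d$.

Apply independent copies of Algorithm 1 along

$$m_0\to m_1\to\dots\to m_J\to d .$$

For the analysis, scale each stage by the square root of its compression ratio. These factors multiply to $\sqrt{m/d}$. Each stage uses accuracy $\varepsilon'=c\varepsilon^2/\log m$ and failure probability $\delta/(J+1)$, where $c$ is small in terms of $C_0$.

Choose a power of two $b=L^{O(1)}$ so large that entries bounded by $\sqrt{2/b}$ satisfy Theorem 1 at every stage. We may assume $d\ge b^2$. Take $H$ block diagonal, with normalized Walsh–Hadamard blocks of size $b$ and one last block of size in $[b,2b)$. For the last block use the orthogonal Hartley matrix, whose entries are at most $\sqrt{2/b}$.

A Hadamard block costs $O(b\log b)$ rotations and sign changes, and the last block costs $O(b^2)$. A transposition costs one rotation and one sign change. The total is $O(\sum_jm_j\log b)=O(m\log L)$.

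Apply Theorem 1 at each stage to the current image of the subspace, conditionally on the earlier stages. The scaled singular values of the stage $m_j\to m_{j+1}$ are within $2\sqrt{n/m_{j+1}}+2\varepsilon'$ of one. If $J\ge1$, these errors sum to

$$O\big(\sqrt{n/m_J}+\varepsilon'\log m\big),$$

which is a small multiple of $\varepsilon$.

The last stage satisfies (1) with $m_J$ in place of $m$. Its error is $\varepsilon'\sqrt{m_J/d}$, again a small multiple of $\varepsilon$. If $J\ge1$, replacing $m_J$ by $m$ moves the endpoints by at most $2\sqrt{n/m_J}$. Multiplying the bounds for all stages gives (1). ∎

### 2.3 What CQRRPT inherits

**Corollary 5.** *Fix $\gamma>1$ and $\kappa_0>(\sqrt\gamma+1)/(\sqrt\gamma-1)$. For all sufficiently large $n$ and all $m\ge2\lceil\gamma n\rceil$, there is a random matrix $S$ with $\lceil\gamma n\rceil$ rows that can be applied to a vector in $O(m\log\log n)$ operations. For every $U$, it satisfies $\kappa(SU)\le\kappa_0$ with probability at least $1-1/n$.*

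*Proof.* If $m>n^4$, first apply a CountSketch $S_0$ with $n^4$ rows. It costs $O(m)$ and satisfies $\mathbb E\|U^TS_0^TS_0U-I\|_F^2\le(n^2+n)/n^4$ [NN13]. Its distortion therefore exceeds a fixed $\varepsilon$ with probability $O(n^{-2})$.

We may now assume $m\le n^4$. Apply Theorem 4 with a small fixed $\varepsilon$ and $\delta=1/(2n)$. The claim follows from (1), since $1-n/m\ge1/2$ and $(n/d-n/m)/(1-n/m)\le1/\gamma$. ∎

For $\gamma=1.25$ one can take $\kappa_0=18$. Thus a sketch costing $O(mn\log\log n)$ gives CQRRPT a preconditioned matrix with condition number at most 18, in exact arithmetic and with high probability. Its RRQR coefficients grow by at most the same factor [MBM+23, §§2.1–2.2].

## 3 Why the sample has no outliers

This section proves Theorem 3. We first show that the diagonal of a suitable resolvent is small. An exact trace identity then turns this into a bound on every eigenvalue.

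The resolvent is an analogue of the nonbacktracking resolvent of a graph; compare [Bor20]. The continuity argument is standard for local laws [EY17], and the concentration step uses Chatterjee's method [Cha07].

### 3.1 A resolvent with a simple diagonal

In this section $L=\theta^{-1}\log(m/\delta)\ge2$. Define

$$a=\sqrt{\alpha(1-\alpha)},\quad s=\sqrt{\beta(1-\beta)},\quad p=\sqrt{(1-\alpha)/\alpha},\quad \zeta=(1-2\beta)/s,$$

$$A=\frac{VV^T-\alpha I}{a},\qquad D=\frac{P-\beta I}{s},\qquad X=\frac{V^TDV-\alpha\zeta I}{a}.$$

The hypotheses give $1/s\le1/a\le L$, $\|D\|\le p=\|A\|\le L$ and $\|X\|\le2L^2$. Also

$$V^TPV=(\alpha+\beta-2\alpha\beta)I+asX,\qquad \sigma_\pm^2=\alpha+\beta-2\alpha\beta\pm2as .$$

Since $as\le1/4$, it suffices to prove that

$$\mathbb P\big(\|X\|\le2+9\theta^2\big)\ge1-\delta. \tag{2}$$

For complex $u$, consider the complex symmetric matrix

$$K(u)=(A^{-1}-uD)^{-1}.$$

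It satisfies $K=A+uADK$. Its Taylor coefficients at zero are $W_j=(AD)^jA$.

Put $\Lambda=pI+uD$ and $h=p^2+p\zeta u-u^2$. Then $h=\Lambda_i\Lambda_i'$, where $\Lambda_i'$ is the value that the diagonal entry $\Lambda_i$ takes when $\xi_i$ is flipped.

From $D^2=I+\zeta D$ we get $\Lambda^{-1}=((p+u\zeta)I-uD)/h$. Using $ap=1-\alpha$ and $p\alpha=a$, this gives

$$h\,(V^T\Lambda^{-1}V-aI)=a\,\big((1+u^2)I-uX\big). \tag{3}$$

Since $A^{-1}-uD=VV^T/a-\Lambda$, the Woodbury formula yields

$$K=-\Lambda^{-1}+\frac ha\,\Lambda^{-1}V\big((1+u^2)I-uX\big)^{-1}V^T\Lambda^{-1}. \tag{4}$$

Let $\eta$ be a small negative power of $L$, to be fixed in Section 3.4. Work on the domain

$$\mathcal U=\{u:\ |u|\le(1+\theta)^{-1},\ |\operatorname{Im}u|\ge\eta|u|\},$$

which is a union of two convex sectors meeting at zero. On $\mathcal U$ we have $|\Lambda_i|,|\Lambda_i'|\ge p\theta/2$. For real $x$ and $0<|u|<1$,

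$$|1-ux+u^2|\ge|u|\,|\operatorname{Im}(u+1/u)|=(1-|u|^2)\,|\sin\arg u|. \tag{5}$$

Hence $\|K(u)\|\le N:=L^C/\eta$ for all $u\in\mathcal U$ and **all** $\xi\in\{0,1\}^m$. We may assume that $N$ exceeds $L$, $1/\eta$ and any prescribed absolute constant.

### 3.2 The diagonal is small

In this subsection only, $x\lesssim y$ means $x\le N^Cy$.

Write $f^{(i)}$ for $f$ evaluated with $\xi_i$ flipped, and $\mathbb E_i$ for expectation over $\xi_i$. Put $\partial_if=f|_{\xi_i=1}-f|_{\xi_i=0}$. Then

$$\mathbb E_i[D_if]=s\,\partial_if,\qquad \partial_i(fg)=(\partial_if)g+f^{(i)}\partial_ig,\qquad \partial_iK=\frac us\,K^{(i)}e_ie_i^TK. \tag{6}$$

The last formula is the resolvent identity.

Call a matrix function $Z(\xi)$ *tame* if, for every $\xi$ and every vector $y$,

$$\|Z\|\lesssim1\qquad\text{and}\qquad\sum_i\|(\partial_iZ)y\|^2\lesssim\|y\|^2 .$$

By (6), $K$ is tame, as are $A$, $P$ and $D$. Sums and products of boundedly many tame matrices are tame, by the product rule. Entrywise products are also tame. Indeed, tensoring with an identity preserves the operator bound on $\sum_i(\partial_iZ)^*(\partial_iZ)$, and $Z\circ Z'$ is a submatrix of $(Z\otimes I)(I\otimes Z')$.

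**Lemma 6.** *Suppose $\|A\|_{\max}\le\mu$. Let $Z$ be tame, with $\mathbb E_iZ_{ij}=0$ for all $i,j$. Then $\|AZ\|_{\max}\lesssim\sqrt\mu$ with probability at least $1-4m^2e^{-N^3}$.*

*Proof.* Fix $l,j$. Put $F_i=\operatorname{Re}(A_{li}Z_{ij})$ and $F=\sum_iF_i$. Tameness gives $\sum_i|\partial_iF_i|^2\lesssim\mu^2$ and $\sum_i|\partial_iF|^2\lesssim1$. By Cauchy–Schwarz, there is a deterministic $v\lesssim\mu$ with

$$\sum_i|\partial_iF_i|\,|\partial_iF|\le v .$$

Let a prime denote resampling of $\xi_i$. Since $\mathbb E_iF_i=0$,

$$\mathbb E[F_ie^{tF}]=\tfrac12\,\mathbb E\big[(F_i-F_i')(e^{tF}-e^{tF'})\big].$$

Use $|e^x-e^y|\le\frac12|x-y|(e^x+e^y)$ and exchangeability, then sum over $i$. This gives $|\mathbb E[Fe^{tF}]|\le v|t|\,\mathbb Ee^{tF}$, so $\mathbb Ee^{tF}\le e^{vt^2/2}$. Therefore $|F|\le\sqrt{2vN^3}$, except with probability $2e^{-N^3}$.

Treat the imaginary part in the same way, and take a union bound over $l,j$. ∎

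**Proposition 7.** *If $\|A\|_{\max}\le N^{-C}$ for a sufficiently large absolute constant $C$, then the event*

$$\mathcal G=\{\,|K_{ii}(u)|\le\eta\ \text{ for all } i \text{ and all } u\in\mathcal U\,\}$$

*has probability at least $1-e^{-N}$.*

*Proof.* Let $\mu=N^{-C}$ be the assumed bound. Define the diagonal matrices

$$\Delta=\operatorname{diag}(K_{ii}),\qquad \Gamma=\operatorname{diag}(K^{(i)}_{ii}),\qquad T=I+\frac us(I-2P)\Gamma,$$

and put $\nu=\|\Delta\|$.

A bounded diagonal matrix is tame if each entry $f$ satisfies $\sum_k|\partial_kf|^2\lesssim1$. For $\Gamma_i$ this follows from the tameness of $K$ at the flipped configuration. Thus all three matrices are tame.

By (6), $K^{(i)}_{ij}=T_iK_{ij}$. In particular $\Gamma=T\Delta$, so

$$\|\Gamma\|\lesssim\nu,\qquad \|\Gamma-\Delta\|\lesssim\nu^2. \tag{7}$$

Formula (6) also gives

$$\mathbb E_i[D_iK_{ij}]=u\Gamma_iK_{ij},\qquad \mathbb E_i[D_iK_{ij}K_{jj}]=u\Gamma_iK_{ij}K_{jj}+uT_i^2K_{ij}^3. \tag{8}$$

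Lemma 6 therefore applies to both

$$Z_1=DK-u\Gamma K\qquad\text{and}\qquad Z_2=\big(DK\Delta-u\Gamma K\Delta-uT^2K^{\circ3}\big)A .$$

Fix $u$, and suppose that $AZ_1$ and $AZ_2$ have entries $\lesssim\sqrt\mu$. The equation $K=A+uADK$ gives two exact identities:

$$K=A+u^2A\Gamma K+uAZ_1, \tag{9}$$

$$K\Delta A=A\Delta A+u^2A\Gamma K\Delta A+u^2AT^2K^{\circ3}A+uAZ_2. \tag{10}$$

By (9), each row of $K$ is a sum of two vectors. One has entries $\lesssim\sqrt\mu$ and norm $\lesssim1$. The other has norm $\lesssim\nu$. Since $K$ is symmetric and $\nu\lesssim1$,

$$\|K^{\circ3}\|\le\max_i\sum_j|K_{ij}|^3\lesssim\sqrt\mu+\nu^2 .$$

Now take the $(l,l)$ entry of (9). By (7) and symmetry, $(A\Gamma K)_{ll}$ differs from $(K\Delta A)_{ll}$ by $\lesssim\nu^2$. Substituting (10) gives

$$\Big|K_{ll}-u^2\sum_jA_{lj}^2K_{jj}\Big|\lesssim\sqrt\mu+\nu^2 .$$

Because $A^2=I+(1-2\alpha)A/a$, we have $\sum_jA_{lj}^2\le1+L\mu$. Also $1-|u|^2\ge\theta/2$. Maximizing over $l$ yields

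$$\nu(u)\le N^{C_1}\big(\sqrt\mu+\nu(u)^2\big), \tag{11}$$

where $C_1$ does not depend on $\mu$.

Apply this at the $O(1/\mu)$ points of a $\sqrt\mu$-net of each sector. Since $\log m\le N$ and $N$ is large, the total failure probability is at most $e^{-N}$. The derivative $dK/du=KDK$ has norm $\lesssim1$, so (11) extends to all of $\mathcal U$ after increasing $C_1$.

For $C$ large, (11) excludes the value $\nu=2N^{C_1}\sqrt\mu$, and this value is below $\eta$. Since $\nu(0)\le\mu$ and $\mathcal U$ is connected, $\nu$ stays below it throughout $\mathcal U$. ∎

### 3.3 From the resolvent to its coefficients

From here on, constants in expressions $L^C$ do not depend on $\eta$. Fix the even integer $k=2\lceil10L\rceil$.

For $|x|\le2$ put $\lambda(x)=1$. For $|x|>2$ let $\lambda(x)>1$ solve $\lambda+1/\lambda=|x|$. Call $x$ an *outlier* if $\lambda(x)>1+\theta$.

Let $\varpi_i$ be the spectral measure of $X$ at the vector $V^Te_i$. Each $\varpi_i$ has mass at most one, and $\sum_i\varpi_i$ counts the eigenvalues of $X$.

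Define a measure $\omega_i$ on $[1,\infty)$ as follows. Restrict $\varpi_i$ to the outliers, push it forward by $\lambda$, and add an atom of mass $\sqrt\eta$ at $1+2\theta$.

**Lemma 8.** *On $\mathcal G$, each $\omega_i$ has mass at most $L^C\sqrt\eta$, and*

$$|(W_j)_{ii}|\le L^C\int\lambda^j\,d\omega_i(\lambda)\qquad(0\le j\le k).$$

*Proof.* The diagonal of (4) reads

$$K_{ii}(u)=-\frac1{\Lambda_i}+\frac{\Lambda_i'}{a\Lambda_i}\int\frac{d\varpi_i(x)}{1-ux+u^2}. \tag{12}$$

With $z=u+1/u$, this is equivalent to

$$\int\frac{d\varpi_i(x)}{z-x}=\frac{au}{\Lambda_i'}\,(1+\Lambda_iK_{ii}). \tag{13}$$

*The mass.* Let $x_0\in[-2L^2,2L^2]$ be an outlier. Choose

$$u=\operatorname{sign}(x_0)\,e^{\mathrm i\arcsin\eta}/\lambda(x_0)\in\mathcal U .$$

Then $|z-x_0|\le L^C\eta$ and $|\operatorname{Im}z|\ge\theta\eta$. Since $\operatorname{Im}(u/\Lambda_i')=p\operatorname{Im}u/|\Lambda_i'|^2$, the right side of (13) has imaginary part at most $L^C\eta$ in modulus.

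On the left, the imaginary part of the integrand has constant sign. Its modulus is at least $1/(L^C\eta)$ when $|x-x_0|\le\eta$. Thus $\varpi_i([x_0-\eta,x_0+\eta])\le L^C\eta^2$. Covering with $O(L^2/\eta)$ such intervals shows that the outliers have $\varpi_i$-mass at most $L^C\eta$.

*The coefficients.* Split $K_{ii}=K^{\rm in}+K^{\rm out}$, where $K^{\rm out}$ is the contribution of the outliers to the integral in (12).

The function $K^{\rm in}$ is analytic for $|u|<(1+\theta)^{-1}$ and is bounded by $L^C$ on the circle $|u|=(1+2\theta)^{-1}$. On the part of that circle where $|\sin\arg u|\ge\sqrt\eta$, inequality (5) and the mass bound give

$$|K^{\rm in}|\le|K_{ii}|+|K^{\rm out}|\le L^C\sqrt\eta .$$

The remaining arcs have length $O(\sqrt\eta)$. By Cauchy's formula, the $j$th coefficient of $K^{\rm in}$ has modulus at most $L^C\sqrt\eta\,(1+2\theta)^j$.

The $j$th coefficient of $(1-ux+u^2)^{-1}$ has modulus at most $(j+1)\lambda(x)^j$. The coefficients of $\Lambda_i'/\Lambda_i$ have modulus at most 2, because both possible values of $D_i$ lie in $[-p,p]$. Hence the $j$th coefficient of $K^{\rm out}$ has modulus at most

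$$\frac{2(j+1)^2}{a}\int_{\text{outliers}}\lambda(x)^j\,d\varpi_i(x).$$

Adding the two estimates proves the lemma. ∎

### 3.4 Counting the outliers

Let $\Phi=\sum\lambda(x)^k$, summed over the outlying eigenvalues of $X$. By (3),

$$\det(I-uAD)=\text{const}\cdot\det\Lambda\cdot h^{-n}\det\big((1+u^2)I-uX\big).$$

Take negative logarithms and compare the coefficients of $u^k/k$. The left side gives $\operatorname{tr}(AD)^k$.

On the right, an eigenvalue $x=y+1/y$ of $X$ contributes $y^k+y^{-k}$. Since $k$ is even, this is at least $\lambda(x)^k$ when $|x|>2$, and at least $-2$ otherwise. The factor $\det\Lambda$ contributes a nonnegative amount, and $h^{-n}$ contributes at least $-2n$. Therefore

$$\operatorname{tr}(AD)^k\ge\Phi-4m. \tag{14}$$

On the other hand, $\operatorname{tr}(AD)^k=\sum_iD_i(W_{k-1})_{ii}$. Taking Taylor coefficients in the first identity of (8) gives

$$\mathbb E\operatorname{tr}(AD)^k=\sum_i\ \sum_{j+j'=k-2}\mathbb E\big[(W_j)_{ii}\,(W_{j'}^{(i)})_{ii}\big]. \tag{15}$$

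Suppose that both $\xi$ and its flip at $i$ belong to $\mathcal G$. For $\lambda,\lambda'\ge1$ we have $\lambda^j\lambda'^{j'}\le\lambda^k+\lambda'^k$. Lemma 8 then bounds the product in (15) by

$$L^C\sqrt\eta\,\Big(\int\lambda^k\,d\omega_i+\int\lambda^k\,d\omega_i^{(i)}\Big).$$

In all cases the product is at most $L^{2k}$ in modulus.

A flip changes the probability of a configuration by a factor of at most $L$. Also $\sum_i\int\lambda^k\,d\omega_i\le\Phi+m(1+2\theta)^k$. So (14) and (15) give

$$\mathbb E\Phi\le4m+L^C\sqrt\eta\,\big(\mathbb E\Phi+m(1+2\theta)^k\big)+mk(1+L)L^{2k}e^{-N}.$$

Now fix $\eta=L^{-C_2}$, with $C_2$ so large that $L^C\sqrt\eta\le1/2$ and the last term is at most $m$. Then $N$ is a fixed power of $L$, so the hypothesis of Theorem 3 implies that of Proposition 7.

We obtain $\mathbb E\Phi\le11m(1+2\theta)^k$. By Markov's inequality, some eigenvalue has $\lambda(x)\ge1+3\theta$ with probability at most $11me^{-\theta k/3}\le\delta$. Finally, $\lambda(x)<1+3\theta$ implies $|x|\le2+9\theta^2$. This proves (2), and with it Theorem 3. ∎

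## 4 The price of numerical stability

### 4.1 The model and the result

A *linear program* here means a straight-line program with $m$ input nodes, a sequence of gates

$$v_w=a_wv_{w'}+b_wv_{w''},$$

and $d$ designated output nodes. The nodes $w',w''$ precede $w$. The real coefficients and the workspace are unrestricted.

On input $x$, node $w$ holds $f_wx$ for some row vector $f_w$. Let $g_w\in\mathbb R^d$ be the change in the output caused by adding one to the result of gate $w$. The *weight* of that gate is

$$\|g_w\|\big(|a_w|\|f_{w'}\|+|b_w|\|f_{w''}\|\big).$$

To first order, rounding at gate $w$ changes the output by at most twice the unit roundoff, times the weight, times $\|x\|$.

Call a program for $S$ *$B$-stable* if every gate has weight at most $B\|S\|$. Products of plane rotations followed by subsampling and scaling are 2-stable. This covers the subsampled Hadamard transform and the sketch of Theorem 4. Row-by-row multiplication by any explicit sparse or dense matrix is also 2-stable.

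**Theorem 9.** *Fix $\rho\in(0,1/2]$ and $\kappa_0\ge1$. There are $c,m_0>0$, depending only on $\rho$ and $\kappa_0$, with the following property. Let $m\ge m_0$, $\rho m\le n\le d\le(1-\rho)m$ and $e^{-\sqrt m}\le\delta\le1/4$. Suppose a random $d\times m$ matrix $S$ satisfies*

$$\mathbb P\big(\kappa(SU)\le\kappa_0\big)\ge1-\delta\qquad\text{for every }U .$$

*Then, with probability at least $1/2$, every linear program for $S$ has total weight at least $c\|S\|\,m\log\log(m/\delta)$. In particular, every $B$-stable program for such an $S$ has at least $(c/B)\,m\log\log(m/\delta)$ gates.*

At fixed accuracy this matches Theorem 4, including the dependence on $\delta$, wherever both theorems apply.

Entropy was introduced as a potential for Fourier transform lower bounds by Ailon [Ail13, Ail16], for orthogonal and well-conditioned computations. We handle rectangular matrices and general programs through the map of Kalton and Peck [KP79]. Random coordinate subspaces are the usual hard instances for sparse sketches [NN14, HRT26].

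### 4.2 Cheap programs nearly annihilate sparse vectors

For a row vector $f$, define $\Omega(f)_j=f_j\log(|f_j|/\|f\|)$, with zero entries mapped to zero. Then $\Omega(tf)=t\,\Omega(f)$, and

$$|\langle\Omega(f),g\rangle-\langle f,\Omega(g)\rangle|\le\|f\|\|g\|. \tag{16}$$

Indeed, for unit vectors the difference is $\sum_jf_jg_j\log|f_j/g_j|$. Each term has modulus at most $\max(f_j^2,g_j^2)/e$.

Applying (16) to $f+f'$, $f$ and $f'$ against the same $g$ gives

$$\|\Omega(f+f')-\Omega(f)-\Omega(f')\|\le2(\|f\|+\|f'\|). \tag{17}$$

Extend $\Omega$ to matrices row by row. Define

$$\mathfrak d(T)=\sup_{\|X\|\le1}\|\Omega(TX)-T\,\Omega(X)\|_* ,$$

where $X$ ranges over conformable matrices with $m$ columns.

**Lemma 10.** *If $S$ has a program of total weight $W$, then $\mathfrak d(S)\le2W$. For conformable contractions with at most $m$ rows and columns,*

$$\mathfrak d(TT')\le\mathfrak d(T)+\mathfrak d(T'),\qquad \mathfrak d(T^T)\le\mathfrak d(T)+2m,\qquad \mathfrak d(I-T)\le\mathfrak d(T)+4m .$$

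*Proof.* Let $\|X\|\le1$, and put $y_w=\Omega(f_wX)$. By (17),

$$y_w=a_wy_{w'}+b_wy_{w''}+r_w,\qquad \|r_w\|\le2\big(|a_w|\|f_{w'}\|+|b_w|\|f_{w''}\|\big).$$

So the $y_w$ are the values of the program run on $\Omega(X)$, with the row vector $r_w$ injected at gate $w$. Hence $\Omega(SX)-S\,\Omega(X)=\sum_wg_wr_w$. This sum of rank-one matrices has nuclear norm at most $2W$.

The bound for a product follows by adding and subtracting $T\,\Omega(T'X)$.

For the transpose, let $Y$ be a contraction. Applying (16) to each row, twice, shows that

$$\langle Y,\ \Omega(T^TX)-T^T\Omega(X)\rangle\qquad\text{and}\qquad\langle T\,\Omega(Y)-\Omega(TY),\ X\rangle$$

differ by at most $2m$. Take the supremum over $X$ and $Y$.

The last bound follows from (17), because the nuclear norm is at most the sum of the row norms. ∎

**Lemma 11.** *For $\rho,\tau\in(0,1]$ there are $c_1,k_0>0$ with the following property. Let $S\ne0$ have $m$ columns and at most $(1-\rho)m$ rows. Suppose $k\ge k_0$ and $S$ has a program of total weight at most $c_1\|S\|m\log k$. Then there are at least $\rho m/(4k^2)$ vectors $y$, with disjoint supports of size at most $k$, such that $\|Sy\|<\tau\|S\|\|y\|$.*

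*Proof.* By homogeneity of $\mathfrak d$, we may assume $\|S\|=1$ and $\mathfrak d(S)\le2c_1m\log k$.

Let $F=(I-S^TS)^\ell$, a symmetric contraction with rows $F_i$. It fixes $\ker S$, and $x(1-x)^{2\ell}\le1/(2\ell)$ on $[0,1]$. So

$$\|F\|_F^2\ge\rho m,\qquad \|SF\|_F^2\le m/(2\ell).$$

Since $\Omega(I)=0$, Lemma 10 gives

$$\sum_{i,j}F_{ij}^2\log\frac{\|F_i\|}{|F_{ij}|}=-\langle F,\Omega(F)\rangle\le\mathfrak d(F)\le\ell m(4c_1\log k+6). \tag{18}$$

Every term on the left is nonnegative.

The set $\mathcal I=\{i:\|F_i\|^2\ge\rho/2\}$ has at least $\rho m/2$ elements. Obtain $y_i$ from $F_i^T$ by zeroing the entries of modulus below $k^{-1/2}$. If $i\in\mathcal I$ and $k\ge4/\rho^2$, the logarithm in (18) is at least $\frac14\log k$ at each zeroed entry. Hence

$$\sum_{i\in\mathcal I}\Big(\|SF_i^T\|^2+\|F_i^T-y_i\|^2\Big)\le m\Big(\frac1{2\ell}+16\ell c_1+\frac{24\ell}{\log k}\Big).$$

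Put $t=\tau\sqrt\rho/8$. Choose $\ell$, then $c_1$ and $k_0$, so that the right side is at most $t^2\rho m/4$. At least $\rho m/4$ indices in $\mathcal I$ then have summand at most $t^2$. For these indices, $\|Sy_i\|\le2t$ and $\|y_i\|\ge\sqrt\rho/2$. Thus $\|Sy_i\|<\tau\|y_i\|$.

Every row and column of $F$ has at most $k$ entries of modulus at least $k^{-1/2}$. Each support therefore has size at most $k$ and meets at most $k^2$ supports, including itself. A greedy selection gives the required disjoint family. ∎

### 4.3 Proof of Theorem 9

Put $\tau=\sqrt\rho/(2\kappa_0)$ and

$$k=\left\lfloor\frac{\log(m/\delta)}{4\log(4/\rho)}\right\rfloor .$$

For large $m$ we have $k\ge k_0$ and $\log k\ge\frac12\log\log(m/\delta)$. Call $S\neq0$ *cheap* if it satisfies the weight hypothesis of Lemma 11.

Draw a test subspace independently of $S$, as follows. Include each coordinate in a set $J$ independently with probability $\rho/4$. Independently, draw a Haar subspace $\mathcal H$ of dimension $\lfloor n/2\rfloor$. If $|J|\le n/2$, extend $\mathbb R^J+\mathcal H$ to dimension $n$. Otherwise use any fixed $n$-dimensional subspace. The second case has probability at most $e^{-c\rho m}\le\delta/10$.

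Fix a cheap $S$. Each support from Lemma 11 lies inside $J$ with probability at least $(\rho/4)^k\ge(\delta/m)^{1/4}$, and these events are independent. Since $k^2\le C(m/\delta)^{1/4}$, their probabilities sum to at least $c\rho\sqrt{m\delta}$. For large $m$ this exceeds $100\delta$. So some support lies in $J$ with probability at least

$$1-e^{-100\delta}\ge3\delta .$$

Independently, with probability at least $0.9$, a top unit right singular vector of $S$ has a projection onto $\mathcal H$ of norm at least $\sqrt\rho/2$.

Suppose both events hold and $|J|\le n/2$. Then $\sigma_{\min}(SU)<\tau\|S\|$ and $\sigma_{\max}(SU)\ge\sqrt\rho\,\|S\|/2$, so $\kappa(SU)>\kappa_0$.

Every cheap $S$ therefore fails on the test subspace with probability at least $2.7\delta-0.1\delta>2\delta$. By hypothesis, the joint failure probability is at most $\delta$. Hence $S$ is cheap with probability at most $1/2$. ∎

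## 5 Conclusion

After a random permutation, it is enough to mix each coordinate with polylogarithmically many others. The resulting sketch has the Haar spectral interval and costs $O(m\log\log m)$ operations at fixed accuracy and inverse-polynomial failure probability. At bounded aspect ratio, no stable linear algorithm that discards a constant fraction of the dimensions can improve this order.

The results have three limitations.

- They are asymptotic. The exponent in the block size has not been optimized, and no practical speedup is claimed. In CQRRPT they reduce the sketching term, not the leading $3mn^2$ term.
- The lower bound on the number of gates assumes stability. Removing that assumption runs into the open problem of superlinear lower bounds for unrestricted linear circuits; see [FHL22].
- Optimality is proved only at bounded aspect ratio. The exact cost between that regime and $m\ge n^{1+c}$, where it is linear, remains open.
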